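# Sharp Identification Thresholds for Efficient Estimation With Nonignorable Nonresponse Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a parametric model for nonignorable nonresponse, Morikawa and Kim attained the semiparametric efficiency bound at a fixed smooth law with nonsingular information. We determine how close to singular the information may be. Let $\delta^2$ be its smallest eigenvalue, $d$ the number of covariates, and $s>0$ the smoothness of the conditional moments. The bound is attainable uniformly if $\delta\gg n^{-\min\{1/4,\,s/(2s+d)\}}$. Under a flatness condition, which holds for logistic response with a location model for the respondents, $\delta\gg n^{-s/(2s+d)}$ suffices. Both thresholds are necessary for the logistic model. Under flatness we also find the minimax rate at every strength. One estimator, which knows neither $s$ nor $\delta$, is then efficient above the threshold. It remains rate optimal, with valid Wald intervals, down to a logarithmic factor from the boundary of consistency.

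## 1. Introduction

Nonresponse is nonignorable when the chance of responding depends on the outcome that may go unreported. A common remedy is to model the response probability parametrically and leave the outcome distribution unspecified. Identification then comes from a nonresponse instrument (Wang, Shao and Kim, 2014) or from nonlinearity of the outcome regression (Morikawa and Kim, 2021). Either source may be weak.

Rotnitzky and Robins (1997) developed the efficiency theory for this model. Morikawa and Kim (2021; Theorem 5.2 of the arXiv version) attained the bound without working models, by kernel smoothing. Ai, Linton and Zhang (2020) attained it under weaker conditions, using a growing number of moments. For conditional moment models, Newey (1990, 1993) estimated optimal instruments by nearest neighbors, which avoids smoothness assumptions. These results hold the law fixed. They do not say how strong identification must be at a given sample size.

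Weakening identification has mostly been studied in econometrics. For finitely many moments, Antoine and Renault (2009) used strength above $n^{-1/4}$ as a sufficient condition for linearization, Andrews and Mikusheva (2016) examined the role of curvature, and Dovonon, Atchadé and Doko Tchatoka (2022) derived efficiency bounds. Antoine and Lavergne (2014) obtained asymptotically normal estimators for conditional moments that flatten with $n$. With $k$ linear instruments, Chao and Swanson (2005) proved consistency when the concentration parameter dominates $k^{1/2}$, and Mikusheva and Sun (2022) proved that this is necessary. Newey and Windmeijer (2009) treated many weak nonlinear moments. For missing data, Bücker (2026) studied a shadow variable of vanishing relevance. As far as we know, the strength at which the Morikawa–Kim bound ceases to be attainable has not been found.

In this paper we find that strength, with no logarithmic gap (Theorem 4.1). There are two obstructions. The optimal calibration function may be too small to learn, or it may change direction within the margin of error of the response parameter. When the second obstruction is absent, we obtain the minimax rate below the threshold (Theorem 4.2) and an adaptive estimator with valid standard errors (Theorem 5.1). Appendix A lists the conditions and Appendix B contains the proofs.

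## 2. Basic setup

Let $X\in[0,1]^d$ have density $p$, let $Z=(X,Y)$, and let $R$ indicate that $Y$ is observed. The data are $n$ independent copies of $W=(X,R,RY)$. We assume $P(R=1\mid Z)=\pi(Z;\phi_0)$ with $\phi_0\in\Phi\subset\mathbb R^q$. The target $\theta_0\in\Theta\subset\mathbb R$ solves $E(U_\theta)=0$ for a known function $U_\theta=U(Z;\theta)$. Write $\xi=(\phi^T,\theta)^T$ and
$$\rho_\phi=\frac{R}{\pi(Z;\phi)}-1,\qquad m_\phi(x)=E(\rho_\phi\mid X=x).$$
A dot denotes the gradient in $\phi$, and an omitted parameter takes its true value. Put
$$D=E(\dot\rho\mid X),\quad v=E(\rho^2\mid X),\quad U^\star=\frac{E\{\rho(1+\rho)U\mid X\}}{v},\quad \mathcal I=E\Big(\frac{DD^T}{v}\Big).$$
Let $\kappa=E\{\dot\rho(U-U^\star)\}$ and $\tau=E(\partial_\theta U)$. In this notation, the efficient influence function $\varphi=(\varphi_\phi^T,\varphi_\theta)^T$ of Morikawa and Kim is
$$\varphi_\phi=-\mathcal I^{-1}D\rho/v,\qquad \varphi_\theta=-\tau^{-1}\{(1+\rho)U-\rho U^\star+\kappa^T\varphi_\phi\}.\tag{2.1}$$
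The efficiency bound is $V=E(\varphi\varphi^T)$.

We call $\delta=\delta(P)=\lambda_{\min}(\mathcal I)^{1/2}$ the *strength* of identification. The law $P$ may change with $n$. An estimator is *efficient over* a sequence of classes if, along every sequence of laws in those classes,
$$\hat\xi-\xi_0=\frac1n\sum_{i=1}^n\varphi(W_i)+o_p\Big(\frac1{\delta\sqrt n}\Big).\tag{2.2}$$
The same term applies to a single coordinate. At a fixed law, (2.2) is the usual definition of efficiency.

Throughout, $\|\cdot\|$ is the Lebesgue $L^2$ norm on $[0,1]^d$, $|\cdot|$ is the Euclidean or operator norm, and $\succeq$ is the order on symmetric matrices. Positive constants $c,C$ do not depend on $n$ or on the law within a class.

## 3. Identification

Appendix A contains a moment condition (C1), an identification condition (C2), a Hölder condition of order $s$ (C3), and a flatness condition (C4). Define
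$$\mathcal P(s,\delta_n)=\{P:\text{(C1)–(C3) hold},\ \delta(P)\ge\delta_n\},$$
and let $\mathcal P^\flat(s,\delta_n)$ be the subclass satisfying (C4).

Flatness says that, after a change of coordinates unknown to the analyst, higher derivatives of $m_\phi$ in a weak direction are as small as the first. A fixed law satisfying (C1) and (C2) is always flat: take $\Psi(u)=\phi_0+u$ in (C4) and enlarge the constant.

The conditions have a simple form in the logistic model
$$\pi(z;\phi)=[1+\exp\{\beta^Th(x)+\gamma y\}]^{-1},\qquad\phi=(\beta^T,\gamma)^T.\tag{3.1}$$
Here $h(x)$ consists of $1$ and any subset of the coordinates of $x$, so an instrument may or may not be present. Let
$$p_0(x)=P(R=0\mid x),\quad\mu_0(x)=E(Y\mid x,R=0),\quad K_t(x)=\log E(e^{tY}\mid x,R=0),$$
where $t$ ranges over the values of $\gamma-\gamma_0$. A superscript $\perp$ denotes the residual after $L^2$ projection on $h$. Put $\Delta=\|\mu_0^\perp\|$.

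**Proposition 3.1.** *Assume (3.1), (C1) and $U_\theta=Y-\theta$.*

*(a) We have $\delta\asymp\Delta$. If $\bar\mu$ is the residual of $\mu_0$ on $h$ with weight $pp_0^2/v$, then*
$$V_\gamma^{-1}=E(p_0^2\bar\mu^2/v),\qquad\varphi_\gamma=-V_\gamma p_0\bar\mu\rho/v,\qquad E(\varphi_\theta-\chi\varphi_\gamma)^2\le C,\tag{3.2}$$
*where $\chi=E\{p_0(X)\operatorname{var}(Y\mid X,R=0)\}$.*

*(b) If $\Delta>0$ and $\|K_t^\perp\|\ge c\Delta|t|$ for all $t$, then (C2) holds for a large enough constant.*

*(c) If also $\|\partial_t^lK_t^\perp\|\le C\Delta$ for all $t$ and $1\le l\le q+1$, then so does (C4).*

**Remark 3.1.** Suppose that among respondents $Y=\mu(X)+\varepsilon$, with $\varepsilon$ independent of $X$. This is the setting of the identification test and the simulations of Morikawa and Kim. The nonrespondents' law is an exponential tilt of the respondents' law, so $K_t^\perp=t\mu^\perp$. Hence (b) and (c) apply whenever $\mu^\perp\neq0$, and $\delta\asymp\|\mu^\perp\|$.

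## 4. Efficiency bound

The upper bounds below hold for every response model and every $U$. The lower bounds concern the *logistic setting*: model (3.1), $\theta_0=E(Y)$, $0$ interior to $\Phi$, $\Theta\supset[-1,1]$, and a sufficiently large constant $C_0$ in Appendix A.

**Theorem 4.1.** *Let $s>0$ and $d\ge1$.*

*(a) An estimator efficient over $\mathcal P(s,\delta_n)$ exists if*
$$\delta_n\,n^{\min\{1/4,\ s/(2s+d)\}}\to\infty.\tag{4.1}$$
*An estimator efficient over $\mathcal P^\flat(s,\delta_n)$ exists if*
$$\delta_n\,n^{s/(2s+d)}\to\infty.\tag{4.2}$$

*(b) In the logistic setting each condition is necessary for its class, even for efficiency in $\theta$ alone or in $\gamma$ alone.*

*(c) In the logistic setting, if $\delta_n=O(n^{-s/(2s+d)})$, then for some finite $M$,*
$$\liminf_n\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P^\flat(s,\delta_n)}E_P\min\Big\{M,\frac{n(\hat\theta-\theta_0)^2}{V_\theta(P)}\Big\}>1.$$
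*The same holds for $\gamma$. It remains true if $X$ is known to be uniform and $[Y\mid X,R=1]$ is known to be normal with unit variance.*

To describe what replaces the bound below the threshold, define
$$r_n(\delta)=\min\Big\{1,\ \frac1{\delta\sqrt n}+\frac1{n\,\delta^{2+d/(2s)}}\Big\}.$$

**Theorem 4.2.** *Some estimator satisfies $\hat\xi-\xi_0=O_p\{r_n(\delta_n)\}$ uniformly over $\mathcal P^\flat(s,\delta_n)$. In the logistic setting there is $c>0$ such that, for $\delta_n\le c$,*
$$\inf_{\hat\theta}\ \sup_{P\in\mathcal P^\flat(s,\delta_n)}P\{|\hat\theta-\theta_0|\ge c\,r_n(\delta_n)\}\ge c.$$
*The same holds for $\gamma$.*

**Remark 4.1.** Uniform consistency over the flat logistic class is therefore possible exactly when $\delta_n\gg n^{-2s/(4s+d)}$. For example, let $s=d=2$. Efficiency requires $\delta_n\gg n^{-1/4}$ in general and $\delta_n\gg n^{-1/3}$ under flatness. Under flatness, consistency requires $\delta_n\gg n^{-2/5}$.

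## 5. Adaptive estimators

We solve the calibration equation of Chang and Kott (2008), with a calibration function learned from a separate subsample. Such splitting goes back to Bickel (1982) and Angrist and Krueger (1995). We delete diagonals as in Angrist, Imbens and Krueger (1999), maximize over scales as in Horowitz and Spokoiny (2001), and compare resolutions in the spirit of Lepski (1990). To reach (4.2) without a logarithmic loss, we let the data choose the size of the learning subsample as well.

Fix $\bar s\ge s$. At level $j$, divide $[0,1]^d$ into $k_j=2^{jd}$ equal cubes, called cells. Let $\Pi_j$ be the $L^2$ projection on functions that are polynomials of degree less than $\bar s$ on each cell, and let $\Pi_j(x,x')$ be its kernel. On a subsample of size $n'$, put
$$\mathbb T_j(\zeta)=\frac1{n'(n'-1)}\sum_{i\ne i'}\Pi_j(X_i,X_{i'})\,\zeta(W_i)\zeta(W_{i'})^T .$$
Let $\ell=\log n$, let $j_0$ be the largest level with $k_{j_0}\le\ell$, and let $\mathcal J=\{j\ge j_0:k_j\le n^2\}$. We use three consecutive subsamples, with sizes $n_0,n_1,n_2$ and averages $\mathbb P_0,\mathbb P_1,\mathbb P_2$. Steps 1–3 use only the first, with $n_0=\lceil n/\ell\rceil$.

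**Procedure.**

1. Let $\tilde\phi$ minimize $\max_{j\in\mathcal J}k_j^{-1/2}\mathbb T_j(\rho_\phi)$ over $\Phi$. Let $\tilde\theta$ minimize $|\mathbb P_0(1+\rho_{\tilde\phi})U_\theta|$ over $\Theta$.

2. With $1_x$ the indicator that $X$ lies in the level-$j_0$ cell of $x$, set
$$\tilde\sigma(x)=k_{j_0}\mathbb P_0(\rho_{\tilde\phi}^21_x),\qquad\tilde U(x)=k_{j_0}\mathbb P_0\{\rho_{\tilde\phi}(1+\rho_{\tilde\phi})U_{\tilde\theta}1_x\}/\tilde\sigma(x).$$

3. Put $\hat A_j=\mathbb T_j(\dot\rho_{\tilde\phi})$. Call $j\in\mathcal J$ *reliable* if $\lambda_{\min}(\hat A_j)\ge\ell k_j^{1/2}/n_0$. Let $\bar\jmath$ be the largest reliable level, and set
$$\hat\lambda=\lambda_{\min}(\hat A_{\bar\jmath}),\qquad w_j=\min\big\{1/2,\ \sqrt{k_j/(n\hat\lambda)}\big\}.$$
Let $\hat\jmath$ be the smallest $j\in\mathcal J$ with $\hat A_j\succeq(1-w_j)\hat A_{\bar\jmath}$. Take $n_1=\lceil nw_{\hat\jmath}\rceil$ and $n_2=n-n_0-n_1$.

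4. Set $\hat g(x)=\mathbb P_1\{\Pi_{\hat\jmath}(x,X)\dot\rho_{\tilde\phi}\}/\tilde\sigma(x)$.

5. Let $\hat\phi$ be the root of $\mathbb P_2(\hat g\rho_\phi)=0$ in $\Phi$ nearest to $\tilde\phi$. Let $\hat\theta$ minimize $|\mathbb P_2\psi_{\hat\phi,\theta}|$ over $\Theta$, where $\psi_{\phi,\theta}=(1+\rho_\phi)U_\theta-\rho_\phi\tilde U$.

If a step is undefined, return any point of $\Phi\times\Theta$. The variance estimator is the ordinary sandwich $\hat\Sigma=n_2^{-1}\mathbb P_2(\hat L\hat L^T)$ for Step 5, where, at $\hat\xi$,
$$\hat L_\phi=-\{\mathbb P_2(\hat g\dot\rho^T)\}^{-1}\hat g\rho,\qquad\hat L_\theta=-(\mathbb P_2\partial_\theta\psi)^{-1}\{\psi+(\mathbb P_2\dot\psi)^T\hat L_\phi\}.$$

**Theorem 5.1.** *Suppose that either (i) $P$ is fixed and satisfies (C1) and (C2), or (ii) $P\in\mathcal P^\flat(s,\,n^{-2s/(4s+d)}\log^2n)$ for some fixed $s\le\bar s$.*

*(a) The expansion (2.2) holds in case (i). It holds in case (ii) whenever $\delta n^{s/(2s+d)}\to\infty$.*

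*(b) In case (ii), $|\hat\xi-\xi_0|+|\hat\Sigma|^{1/2}=O_p\{r_n(\delta)\}$.*

*(c) In both cases, for unit vectors $a$ with $a^TVa\ge c/\delta^2$,*
$$(a^T\hat\Sigma a)^{-1/2}a^T(\hat\xi-\xi_0)\to N(0,1)\quad\text{in distribution}.$$

**Remark 5.1.** In model (3.1), the condition in (c) always holds for $\gamma$. It holds for $E(Y)$ when $\chi\ge c$. These facts follow from (3.2) and $V_\theta\ge\operatorname{var}(Y)\ge\chi$.

**Remark 5.2.** We also use a *preset* version, in which $(n_0,n_1,j)$ are given. It takes $\mathcal J=\{j\}$ and $\hat\jmath=j$, uses level $\min(j_0,j)$ in Step 2, and skips Step 3.

## 6. Discussion

The results show when the Morikawa–Kim bound describes attainable precision. Under flatness there is a range of strengths in which normal inference is valid but every estimator has worst-case risk of larger order than the bound. In that range, standard errors should come from the estimating equation actually solved.

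Three questions remain open. Our estimator for the full class $\mathcal P(s,\delta_n)$ uses $s$ and $\delta_n$, and we have not made it adaptive. We have not determined the minimax rate below (4.1) without flatness. Theorem 4.2 also does not give the exact constant.

## Appendix A. Regularity conditions

The constants $C_0\ge1$ and $0<s_0\le s$ are fixed. The set $\Phi$ is a compact box and $\Theta$ is a compact interval.

**(C1)** The point $\xi_0$ is at distance at least $1/C_0$ from the boundary of $\Phi\times\Theta$. The function $1/\pi(z;\cdot)$ is $C^{q+1}$ and $U(z;\cdot)$ is $C^2$. With $q_*=\max(4,q)$ and
$$F=\Big(1+\sup_{\phi,\,|\alpha|\le q+1}|\partial^\alpha\rho_\phi|\Big)\Big(1+R\sup_{\theta,\,l\le2}|\partial^l_\theta U_\theta|\Big),$$
we have $E(F^{q_*}\mid X)\le C_0$. Also $1/C_0\le p,v\le C_0$ and $E(\dot\rho\dot\rho^T)\succeq I_q/C_0$.

**(C2)** We have $\delta>0$, $\|m_\phi\|\ge\delta|\phi-\phi_0|/C_0$ on $\Phi$, and $|EU_\theta|\ge|\theta-\theta_0|/C_0$ on $\Theta$.

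**(C3)** For each $\phi\in\Phi$, the components of $\dot m_\phi(\cdot)$ have Hölder norm of order $s$ at most $C_0$. The functions $p,v,U^\star$ have Hölder norm of order $s_0$ at most $C_0$.

**(C4)** There are a box $\mathcal U$, with $\{|u|\le1/C_0\}\subset\mathcal U\subset\{|u|\le C_0\}$, and a $C^{q+1}$ map $\Psi:\mathcal U\to\mathbb R^q$ with $\Psi(0)=\phi_0$ and $\Psi(\mathcal U)\supset\Phi$. Its derivatives are bounded by $C_0$, and $|\Psi(u)-\Psi(u')|\ge|u-u'|/C_0$. The differentiability and moment bound in (C1) extend to $\phi\in\Psi(\mathcal U)$. With $D_u=\nabla_um_{\Psi(u)}$,
$$\|a^T\partial_u^\alpha D_u\|\le C_0\|a^TD_0\|,\qquad\|m_{\Psi(u)}\|\ge\|u^TD_0\|/C_0$$
for all $u\in\mathcal U$, $a\in\mathbb R^q$ and $|\alpha|\le q$.

At a fixed law, compactness and Taylor's formula show that (C2) requires only identifiability, nonsingular $\mathcal I$ and $\tau\ne0$.

## Appendix B. Proofs of the technical results

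*Proof of Proposition 3.1.* Since $E(|\rho|\mid X)=2p_0$, Hölder's inequality gives $v\le Cp_0^{2/3}$. Thus $p_0\ge c$. Also
$$p_0e^{K_t}=e^{\beta_0^Th}E(Re^{(\gamma_0+t)Y}\mid X),\qquad K_t\ge t\mu_0.$$
By (C1), $K_t$ and its first $q+1$ derivatives in $t$ are therefore bounded. Bayes' formula gives
$$m_\phi=p_0[\exp\{(\beta-\beta_0)^Th+K_{\gamma-\gamma_0}\}-1],\qquad D=p_0(h^T,\mu_0)^T.$$
Hence $\delta\asymp\Delta$.

Write $\bar\mu=\mu_0-b_0^Th$. Block inversion of $\mathcal I$ gives the first two formulas in (3.2), and shows that $\varphi_\beta+b_0\varphi_\gamma$ has bounded variance. The third formula follows from
$$\kappa_\gamma-b_0^T\kappa_\beta=E\{(1-R)(Y-b_0^Th)(U-U^\star)\}=\chi+O(\Delta).$$

For (b) and (c), write $K_t=B(t)^Th+K_t^\perp$. On a sufficiently large box, define $\Psi(b,t)=(\beta_0+b-B(t),\gamma_0+t)$. Enlarging the range of $\beta$ changes $F$ by a bounded factor. Now
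$$m_{\Psi(b,t)}=p_0\{\exp(b^Th+K_t^\perp)-1\}.$$
The exponent is bounded, so $\|m_{\Psi(b,t)}\|\ge c(|b|+\Delta|t|)$. This proves (b). Finally,
$$a^TD_u=p_0\exp(b^Th+K_t^\perp)(a_1^Th+a_2\partial_tK_t^\perp),\qquad\|a^TD_0\|\asymp|a_1|+\Delta|a_2|.$$
Leibniz's rule proves (c). ∎

We next fix notation for the upper bounds. "With high probability" means with probability tending to one. The projections $\Pi_j$ are nested and uniformly bounded on $L^\infty$, and
$$|\Pi_j(x,x')|\le Ck_j,\qquad\int\Pi_j(x,x')^2dx'=\Pi_j(x,x)\ge k_j.$$
Define the nonincreasing sequence
$$\epsilon_j=\sup_{\phi\in\Phi\setminus\{\phi_0\}}\frac{\|(1-\Pi_j)(pm_\phi)\|}{\|pm_\phi\|}.$$
At a fixed law $\epsilon_j\to0$, by (C2), the integral mean value formula and compactness of $\{p\dot m_\phi\}$ in $L^2$. Under (C3), the Hölder norm of $m_\phi$ is at most $C|\phi-\phi_0|$. Approximating $p$ by a constant and $m_\phi$ by a polynomial on each cell gives
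$$\epsilon_j\le C(2^{-js_0}+2^{-js}/\delta).\tag{B.1}$$
Note that $\delta\le C$.

A *chart of radius* $\varrho$ is one of two maps. It is either the map in (C4), with $\varrho=1$, or $\Psi(u)=\phi_0+u$ on $\mathcal U=[-c\delta,c\delta]^q$, with $\varrho=\delta$. Let $J_u$ be the Jacobian of $\Psi$, define $D_u$ as in (C4), and put
$$N=\Big(\int p^2D_0D_0^T\Big)^{-1/2},\quad\eta_u=N\nabla_u\rho_{\Psi(u)},\quad f_u=pND_u,\quad B_j=\int\Pi_jf_0\,\Pi_jf_0^T.$$
For either chart and $|\alpha|\le q$,
$$\int f_0f_0^T=I_q,\quad|N|\asymp\delta^{-1},\quad\varrho^{|\alpha|}\|\partial^\alpha f_u\|\le C,\quad\varrho^{|\alpha|}|\partial^\alpha\eta_u|\le CF/\delta.\tag{B.2}$$
For the second chart this uses only $\|\partial^\alpha f_u\|\le C/\delta$ for $|\alpha|\ge1$, which follows from (C1). Letting $\phi\to\phi_0$ along lines in the definition of $\epsilon_j$ gives
$$(1-\epsilon_j^2)I_q\preceq B_j\preceq I_q.\tag{B.3}$$
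We write $\sigma=pv$ and $\tilde u=\Psi^{-1}(\tilde\phi)$.

**Lemma B.1.** *Let $u$ range over a box in $\mathbb R^q$ with sides of order $\varrho$. Suppose that $\varrho^{|\alpha|}|\partial^\alpha\zeta_u(W)|\le aF$ and $\varrho^{|\alpha|}\|\partial^\alpha g_u\|\le b$ for $|\alpha|\le q$. For an average $\mathbb P$ of $n'$ observations,*
$$\big\|\sup_u|(\mathbb P-E)\{\zeta_ug_u(X)^T\}|\big\|_{L^2(P)}\le Cab/\sqrt{n'}.$$
*The bound holds in $L^{q_*}(P)$ if every $g_u$ is in the range of $\Pi_j$ and $k_j\le Cn'$. Moreover, with $\bar\zeta_u=\Pi_j\{pE(\zeta_u\mid X=\cdot)\}$,*
$$\mathbb T_j(\zeta_u)=\int\bar\zeta_u\bar\zeta_u^T+(\mathbb P-E)(\zeta_u\bar\zeta_u^T+\bar\zeta_u\zeta_u^T)+\mathcal R_j(u),$$
*where $\|\sup_u|\mathcal R_j(u)|\|_{L^2(P)}\le Ca^2k_j^{1/2}/n'$. If the assumption on $\zeta_u$ holds for one more derivative, the last bound also holds for $\varrho\nabla\mathcal R_j$.*

*Proof.* Applying the fundamental theorem of calculus in each coordinate gives, for a $C^q$ function $S$,
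$$\sup|S|\le C\sum_{\alpha\in\{0,1\}^q}\varrho^{|\alpha|}\operatorname{average}|\partial^\alpha S|.$$
By Minkowski's inequality, it suffices to bound the moments of each derivative at a fixed $u$.

For the first claim, compute the variance. For the second, use Rosenthal's (1970) inequality for independent centered variables,
$$E\Big|\sum S_i\Big|^r\le C_r\Big\{\Big(\sum ES_i^2\Big)^{r/2}+\sum E|S_i|^r\Big\},\qquad r\ge2,$$
together with $\|g\|_\infty\le Ck_j^{1/2}\|g\|$ on the range of $\Pi_j$.

The expansion of $\mathbb T_j$ is Hoeffding's decomposition, which commutes with differentiation. Each scaled derivative of $\mathcal R_j$ is a degenerate U-statistic. Its kernel has second moment at most $Ca^4\iint\Pi_j^2\le Ca^4k_j$. ∎

**Lemma B.2.** *Assume (C1) and (C2), and let $j\in\mathcal J$ have $\epsilon_j\le1/2$.*

*(a) Under (C4), $|\tilde u|^2=O_p\{(|\mathcal J|k_j)^{1/2}/(n_0\delta^2)\}$.*

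*(b) If $\mathcal J=\{j\}$, $k_j\le n_0\delta^2$ and $n_0\delta^4\to\infty$, then $\tilde\phi-\phi_0=o_p(\delta)$. This does not need (C4).*

*Proof.* Put $g_\phi=\Pi_j(pm_\phi)$ and $S(\phi)=(\mathbb P_0-E)(\rho_\phi g_\phi)$. Then
$$\mathbb T_j(\rho_\phi)=\|g_\phi\|^2+2S(\phi)+\mathcal R_j(\phi).$$

(a) Let $z=N^{-1}u$. Then $pm_{\Psi(u)}=z^T\int_0^1f_{tu}\,dt$, and $\|g_{\Psi(u)}\|\ge c|z|$ when $\Psi(u)\in\Phi$. By Lemma B.1, uniformly over such $u$,
$$\mathbb T_j(\rho_{\Psi(u)})\ge c|z|^2-O_p(n_0^{-1/2})|z|-O_p(k_j^{1/2}/n_0).$$
At $\phi_0$ the statistics at all levels are degenerate, so the criterion in Step 1 is $O_p(|\mathcal J|^{1/2}/n_0)$ there. Thus $\mathbb T_j(\rho_{\tilde\phi})\le O_p\{(|\mathcal J|k_j)^{1/2}/n_0\}$. Solve for $|z|$ and use $|N|\le C/\delta$.

(b) Fix $\varepsilon>0$ and consider $|\phi-\phi_0|\ge\varepsilon\delta$. We have $\|g_\phi\|\ge c\delta|\phi-\phi_0|$. Since $k_j^{1/2}/(n_0\delta^3)\to0$, uniformly on this set,
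$$|\mathcal R_j(\phi)-\mathcal R_j(\phi_0)|\le O_p(k_j^{1/2}/n_0)|\phi-\phi_0|=o_p(1)\|g_\phi\|^2.$$

To control $S$, take the shell $t\le|\phi-\phi_0|<2t$, where $t=2^l\varepsilon\delta$ and $l\ge0$. Cover its part in $\Phi$ by at most $C_\varepsilon(t/\delta)^{q/2}$ subboxes of $\Phi$ with sides of order $(\delta t)^{1/2}$. On each box, write $g_\phi$ as its first-order Taylor polynomial plus a remainder.

The remainder and its scaled derivatives have norm at most $C\delta t$, which is at most $C\|g_\phi\|$ on the shell. The polynomial therefore has norm at most $C\|g_\phi\|$ there. It lies in a fixed subspace of the range of $\Pi_j$, of dimension at most $q+1$. Apply Lemma B.1 to the remainder and to an orthonormal basis of this subspace. On the part of the shell in that box, we obtain
$$|S(\phi)|\le\|g_\phi\|T,\qquad\|T\|_{L^{q_*}(P)}\le Cn_0^{-1/2}.$$
By Markov's inequality, the probability that $|S(\phi)|>\|g_\phi\|^2/4$ somewhere in some shell is at most
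$$C_\varepsilon(n_0\delta^4)^{-q_*/2}\sum_{l\ge0}2^{l(q/2-q_*)}\to0.$$
With high probability, therefore, $\mathbb T_j(\rho_\phi)>\mathbb T_j(\rho_{\phi_0})$ whenever $|\phi-\phi_0|\ge\varepsilon\delta$. ∎

**Lemma B.3.** *Assume (C1), (C2), $n_0\ge\sqrt n$ and consistency of $\tilde\phi$. With high probability, $c\le\tilde\sigma\le C$ and $|\tilde U|\le C$. If the level in Step 2 tends to infinity, and either $P$ is fixed or (C3) holds, then*
$$\|(\tilde\sigma-\sigma)f_0\|+\|\tilde U-U^\star\|=o_p(1).\tag{B.4}$$

*Proof.* The function $(1+\rho_\phi)U_\theta$ is $CF$-Lipschitz in $\xi$. Hence $\mathbb P_0(1+\rho_{\tilde\phi})U_\theta-EU_\theta=o_p(1)$ uniformly in $\theta$, and $\tilde\theta$ is consistent by (C2).

The summands in Step 2 are bounded by $CF^2$ and are $CF^2$-Lipschitz in $\xi$. For a fixed summand bounded by $CF^2$, the largest deviation of its histogram from the mean is $O_p(\ell/\sqrt{n_0})$. Apply this at $\xi_0$ and to $F^2$ itself. It follows that $\tilde\sigma$ and $\tilde\sigma\tilde U$ are uniformly within $o_p(1)$ of the cell averages of $\sigma$ and $\sigma U^\star$.

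These averages converge uniformly under (C3). At a fixed law they converge in $L^2$, and $f_0$ is bounded. ∎

**Lemma B.4.** *Assume (C1) and (C2), and take a chart of radius $\varrho$. Put $k=k_{\hat\jmath}$, $\nu^2=1+k/(n_1\delta^2)$ and $r=\nu/(\delta\sqrt n)$. Suppose that, with high probability, $n_2\ge n/3$, $c\le\tilde\sigma\le C$, $|\tilde U|\le C$ and $B_{\hat\jmath}\succeq I_q/3$. Suppose also that*
$$|\tilde u|+r=o_p(\varrho),\qquad k^{1/2}/(n_1\delta^2)=o_p(1).\tag{B.5}$$

*(a) Then $|\hat\xi-\xi_0|+|\hat\Sigma|^{1/2}=O_p(r)$.*

*(b) If (B.4) holds and $\nu\to1$, $B_{\hat\jmath}\to I_q$, $n_2/n\to1$ in probability, then (2.2) holds.*

*(c) If $\delta\to0$ or the hypotheses of (b) hold, then the conclusion of Theorem 5.1(c) holds.*

*Proof.* Condition on the first subsample, and write $\Pi=\Pi_{\hat\jmath}$.

(a) Replacing $\hat g$ by
$$G=NJ_{\tilde u}^T\hat g=\tilde\sigma^{-1}\mathbb P_1\{\Pi(\cdot,X)\eta_{\tilde u}\}$$
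changes neither $\hat\phi$ nor $\hat L$. We have
$$E\|\tilde\sigma G-\Pi f_{\tilde u}\|^2\le C(\nu^2-1),\qquad\|G\|=O_p(\nu).\tag{B.6}$$
Let $M(z)=\mathbb P_2(G\rho_{\Psi(Nz)})$. Its Jacobian is $H(Nz)$, where $H(u)=\mathbb P_2(G\eta_u^T)$. Apply Lemma B.1 to the third subsample and then to the second. Uniformly in $u$,
$$H(u)=\int Gf_u^T+O_p(r),$$
$$\int Gf_u^T=\mathbb P_1\{\eta_{\tilde u}\Pi(f_u/\tilde\sigma)^T\}=\int f_{\tilde u}\Pi(f_u/\tilde\sigma)^T+O_p\{(n_1\delta^2)^{-1/2}\}.$$
Since $\tilde\sigma$ is constant on the cells of level $\hat\jmath$, division by it commutes with $\Pi$. By (B.2) and (B.5),
$$H(u)=H_0+O(|u|/\varrho)+o_p(1),\qquad H_0=\int\tilde\sigma^{-1}\Pi f_0\,\Pi f_0^T,$$
where $cI_q\preceq H_0\preceq CI_q$.

For small $c_1$, with high probability, $z\mapsto z-H_0^{-1}M(z)$ is thus $1/2$-Lipschitz on the convex set $\{|Nz|\le c_1\varrho\}$. Since $E(\rho\mid X)=0$, we have $M(0)=O_p(\nu/\sqrt n)$. By (B.5), the ball $|z|\le2|H_0^{-1}M(0)|$ lies in that set, and it is mapped into itself. Hence $M$ has exactly one zero $\hat z$ in the set, and $\hat z=-\{H_0^{-1}+o_p(1)\}M(0)$. All other roots in $\Phi$ are at distance at least $c\varrho$ from $\phi_0$. Therefore $\hat\phi=\Psi(\hat u)$ with $\hat u=N\hat z=O_p(r)$.

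As in Lemma B.3, $\mathbb P_2\psi_{\hat\phi,\theta}-EU_\theta=o_p(1)$ uniformly in $\theta$. By (C2), $|\tau|\ge c$ and $EU_\theta$ changes sign at $\theta_0$. So $\hat\theta$ is consistent and is a root with high probability. With $\tilde\kappa=E\{\dot\rho(U-\tilde U)\}$, Taylor's formula gives
$$\hat\xi-\xi_0=\mathbb P_2L+o_p(r),\tag{B.7}$$
where
$$L_\phi=-J_0NH_0^{-1}G\rho,\qquad L_\theta=-\tau^{-1}(\psi+\tilde\kappa^TL_\phi).$$
Given the first two subsamples, $L$ has mean zero and second moment $O_p(\nu^2/\delta^2)$. Also $\hat L_\phi=-J_{\hat u}NH(\hat u)^{-1}G\rho_{\hat\phi}$ and $\mathbb P_2(|G|^2F^2)=O_p(\nu^2)$. It follows that
$$\mathbb P_2|\hat L-L|^2=o_p(\nu^2/\delta^2).\tag{B.8}$$
This proves (a).

(b) We have $\|(1-\Pi)f_0\|^2=\operatorname{tr}(I_q-B_{\hat\jmath})=o_p(1)$. By (B.4)–(B.6), $G$ is within $o_p(1)$ in $L^2$ of $f_0/\sigma=NJ_0^TD/v$. Likewise $H_0=NJ_0^T\mathcal IJ_0N+o_p(1)$. Hence $E|L-\varphi|^2=o_p(\delta^{-2})$, conditionally on the first two subsamples. Since $n_2/n\to1$ and $E|\varphi|^2\le C\delta^{-2}$, (B.7) implies (2.2).

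(c) We first show that, with high probability,
$$E(a^TL)^2\ge c\nu^2/\delta^2.\tag{B.9}$$
Under the hypotheses of (b), this follows from the preceding paragraph. Suppose instead that $\delta\to0$. Write $a=(a_1,a_2)$, $b=J_0^T(a_1-a_2\tilde\kappa/\tau)$ and $e=Nb$. Then
$$a^TL=-e^TH_0^{-1}G\rho-a_2\psi/\tau.$$
Now $NJ_0^T(\tilde\kappa-\kappa)=\int f_0(U^\star-\tilde U)=O(1)$. So (2.1) and $a^TVa\ge c/\delta^2$ imply $|e|\ge c/\delta$. Since $|b|\le C$,
$$|NH_0^{-1}e|\ge e^TH_0^{-1}e/|b|\ge c/\delta^2.$$
On the second subsample,
$$\int\tilde\sigma^2GG^T=n_1^{-1}\mathbb P_1\{\Pi(X,X)\eta_{\tilde u}\eta_{\tilde u}^T\}+(1-n_1^{-1})\mathbb T_{\hat\jmath}(\eta_{\tilde u}).$$
By Lemma B.1 and (B.5), the second term is $B_{\hat\jmath}+o_p(1)$. By the last part of (C1) and the law of large numbers, the first is at least $c(k/n_1)N^2$ with high probability. Thus
$$E(e^TH_0^{-1}G\rho)^2\ge c\{\delta^{-2}+(k/n_1)\delta^{-4}\}=c\nu^2/\delta^2.$$
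Since $\psi$ has bounded variance, (B.9) follows.

Next, $\|\Pi f_{\tilde u}\|_\infty\le C/\delta$ and $\|\Pi f_{\tilde u}\|\le C$. Rosenthal's inequality gives
$$E\int|G|^4\le C\big[\delta^{-2}+\delta^{-4}\{(k/n_1)^2+(k/n_1)^3\}\big]\le C\{\delta^{-2}+\nu^4(1+k/n_1)\}.$$
Both $\delta^{-2}$ and $k/n_1$ are at most $Cnr^2=o_p(n)$. Hence $E(a^TL)^4=o_p(n)\{E(a^TL)^2\}^2$. This gives Lyapunov's condition and $\mathbb P_2(a^TL)^2/E(a^TL)^2\to1$ in probability. Now use (B.7)–(B.9). ∎

*Proof of Theorem 5.1.* Use the chart with $\varrho=1$. Let $j_*$ be the first level with $\epsilon_j\le1/2$, and put $k_*=k_{j_*}$ and $j_1=\max(j_*,j_0)$. In case (i), $k_*$ is fixed. In case (ii), (B.1) gives $k_*\le C\delta^{-d/s}$. In both cases
$$\ell^4k_*^{1/2}/(n\delta^2)\to0.\tag{B.10}$$
Thus $j_1\in\mathcal J$ for large $n$. Since $|\mathcal J|\le C\ell$ and $k_{j_1}\le\ell k_*$, Lemma B.2(a) gives $\tilde u=o_p(1)$. Lemma B.3 then applies.

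We turn to Step 3. Put $\hat B_j=NJ_{\tilde u}^T\hat A_jJ_{\tilde u}N=\mathbb T_j(\eta_{\tilde u})$. Lemma B.1 and a union bound give, uniformly in $j\in\mathcal J$,
$$|\hat B_j-B_j|\le o_p(1)+O_p(\ell^{1/2})\,k_j^{1/2}/(n_0\delta^2).\tag{B.11}$$
We have $\lambda_{\min}(\hat A_j)\le C\delta^2|\hat B_j|$. If $j$ is reliable, then $x_j=\ell k_j^{1/2}/(n_0\delta^2)$ therefore satisfies $x_j\le C+o_p(1)(1+x_j)$. So $x_{\bar\jmath}\le C$ with high probability whenever $\bar\jmath$ exists.

Conversely, take any deterministic sequence of levels $j\ge j_1$ with $x_j\to0$. By (B.3) and (B.11), $\lambda_{\min}(\hat A_j)\ge c\delta^2$ with high probability, so these levels are reliable. By (B.10), this applies to $j_1$. We conclude that, with high probability,
$$\bar\jmath\ge j_1,\qquad\max_{j_0\le j\le\bar\jmath}|\hat B_j-B_j|=o_p(1),\qquad\hat\lambda\asymp\delta^2.\tag{B.12}$$

The selection rule is equivalent to $\hat B_j\succeq(1-w_j)\hat B_{\bar\jmath}$. It holds at $\bar\jmath$, so $\hat\jmath\le\bar\jmath$. Since $w_j\le1/2$ and $B_{\bar\jmath}\succeq3I_q/4$, we get $B_{\hat\jmath}\succeq I_q/3$ with high probability.

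Consider the first level $j\ge j_1$ with $w_j=1/2$. It either exceeds $\bar\jmath$ or satisfies the rule, by (B.3) and (B.12). Hence $k=k_{\hat\jmath}\le C(k_*+n\delta^2)$. With $y=k/(n\delta^2)$, we have $n_1\ge cn\min(1,\sqrt y)$. Therefore $\nu^2-1\le C(y+\sqrt y)$ and
$$r+\frac{k^{1/2}}{n_1\delta^2}\le\frac{C(1+\sqrt y)}{\delta\sqrt n}\le C\Big(\frac1{\delta\sqrt n}+\frac{k_*^{1/2}}{n\delta^2}\Big)\to0.$$
Lemma B.4(a) proves (b).

Under the hypotheses of (a), there are levels $j_n\ge j_1$ with $\epsilon_{j_n}\to0$ and $k_{j_n}=o(n\delta^2)$. By (B.10), $x_{j_n}\to0$. So $\bar\jmath\ge j_n$ with high probability and $B_{\bar\jmath}\to I_q$.

Fix a small $\varepsilon>0$. With high probability, the first level with $w_j\ge\varepsilon$ is at least $j_n$, and it either exceeds $\bar\jmath$ or satisfies the rule. Thus $w_{\hat\jmath}\le2^{d/2}\varepsilon$, which shows that $w_{\hat\jmath}=o_p(1)$. It follows that $y\to0$, $\nu\to1$ and $n_2/n\to1$ in probability. The rule and (B.12) then give $B_{\hat\jmath}\to I_q$. Lemma B.4(b) proves (a).

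For (c), every subsequence has a further subsequence on which either $\delta\to0$ or $\delta\ge c$. In the second case the hypotheses of (a) hold. Lemma B.4(c) covers both cases. ∎

*Proof of Theorem 4.1(a).* The claim for $\mathcal P^\flat$ follows from Theorem 5.1(a). Under (4.1), choose $j$ and $n_0=n_1\ge\sqrt n$ so that
$$n_0=o(n),\qquad n_0\delta_n^4\to\infty,\qquad\delta_n^{-d/s}\ll k_j\ll n_0\delta_n^2.$$
Use the preset version and the chart of radius $\varrho=\delta$. For $\delta\ge\delta_n$, (B.1) gives $\epsilon_j\to0$, and Lemma B.2(b) gives $\tilde u=o_p(\delta)$. Also $\nu\to1$, $k_j^{1/2}/(n_1\delta^2)\to0$ and $r=o(\delta)$. Lemmas B.3 and B.4(b) give (2.2). ∎

The lower bounds use random signs on disjoint bumps, a device from minimax testing (Ingster and Suslina, 2003). They also use the van Trees inequality (Gill and Levit, 1995) in the following form. If a smooth family indexed by $t\in[-T,T]$ has Fisher information at most $\mathcal F$, then under the cosine-squared prior every estimator satisfies
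$$E(\hat t-t)^2\ge(\mathcal F+\pi^2/T^2)^{-1}.\tag{B.13}$$

Let $X$ be uniform. Fix a nonzero smooth function $b$, supported inside the unit cube, with $|b|\le1/2$. Choose it odd under $x_1\mapsto1-x_1$ and orthogonal to $x_1$. Its copy $b_Q$, obtained by rescaling the argument to a cell $Q$, is orthogonal to all affine functions, and $b_Q(X)$ is symmetrically distributed.

For small $a>0$, choose $j$ with $2^{-js}\asymp a$, so that $k=k_j\asymp a^{-d/s}$. Put
$$f^\omega=a\sum_Q\omega_Qb_Q,\qquad\omega_Q=\pm1,$$
where the sum is over cells of level $j$. These functions have bounded Hölder norm of order $s$.

In each family below, $\dot m_\phi$, $v$ and $U^\star$ are smooth functions of $x$ and the bumps. The respondents' outcome is binary or normal, with bounded mean and with variance bounded above and below. Thus (C1) and (C3) hold for large $C_0$.

*Proof of Theorem 4.2.* For the upper bound, use the preset version with $n_0=n_1=\lfloor n/4\rfloor$. By (B.1), we can choose $k_j\le C\delta_n^{-d/s}$ with $\epsilon_j\le1/2$ throughout the class. Along subsequences with $r_n(\delta_n)\to0$, Lemmas B.2(a), B.3 and B.4(a) give the result. Along those with $r_n(\delta_n)\ge c$, it follows from compactness of $\Phi\times\Theta$.

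For the lower bound, let $Y$ be binary. Under a reference law, independently of $X$, let the events $\{R=1,Y=0\}$, $\{R=1,Y=1\}$ and $\{R=0\}$ have probabilities $1/4$, $1/4$ and $1/2$. For $f=f^\omega$ and small $|t|$, give $W$ the relative density
$$1+f(X)g_t,\qquad g_t=2R(2Y-1)+t(1-2R).$$
Then
$$P(R=0\mid X)=(1-t)P(R=1,Y=0\mid X)+(1+t)P(R=1,Y=1\mid X).$$
This is model (3.1) with nonresponse odds $1-t$ at $y=0$ and $1+t$ at $y=1$. For every $\omega$,
$$\gamma_0=\log\frac{1+t}{1-t},\qquad\theta_0=\frac{2+t}4,\qquad\mu_0=\frac{1+t}2+\frac{(1-t^2)f}{1+tf}.$$

Up to a term constant in $x$, $K_{t'}=\log\{1+\mu_0(e^{t'}-1)\}$ equals $c(t')f+O(|t'|f^2)$, where $|c(t')|\asymp|t'|$. Up to such terms, its derivatives in $t'$ are $O(|f|)$. Proposition 3.1 gives (C2), (C4) and $\delta\asymp a$ for small $a$. Taking $a$ to be a large multiple of $\delta_n$ puts these laws in $\mathcal P^\flat(s,\delta_n)$.

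Mix over independent uniform signs. Given the covariates, the cells are independent, so their informations about $t$ add. In one cell, put $f_i=ab_Q(X_i)$, and let $e_l$ be the $l$th elementary symmetric polynomial in the $f_i^2$. The cell's relative density is
$$\Lambda=\tfrac12\prod_i(1+f_ig_{t,i})+\tfrac12\prod_i(1-f_ig_{t,i})=\sum_{|S|\text{ even}}\ \prod_{i\in S}f_ig_{t,i}.$$
The arithmetic–geometric mean inequality gives $\Lambda\ge e^{-Ce_1}$. Under the reference law, $g_t$ and $\partial_tg_t$ have mean zero and are bounded by $3$. So the derivatives of the terms for different sets $S$ are orthogonal. Since $e_l\le2e_2e_1^{l-2}/l!$, the information in the cell is at most
$$e^{Ce_1}\sum_{l\ge2}l^29^le_l\le Ce^{Ce_1}e_2.$$

By convexity of Fisher information, it is also at most $Ce_1$. If $e_1>1$, then $2e_2=e_1^2-\sum f_i^4\ge e_1/2$. Thus the information is always at most $C\min(e_1,e_2)$. Taking expectations and summing over cells,
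$$\mathcal F\le C\min(na^2,\ n^2a^4/k)\le C/r_n(\delta_n)^2.$$

Apply (B.13) with $T$ a small multiple of $r_n(\delta_n)$. An estimator clipped to $[-T,T]$ has Bayes risk at least $cT^2$ and error at most $2T$. For some $(t,\omega)$, its error therefore exceeds $cT$ with probability at least $c$. Finally, $t$ is a Lipschitz function of $\theta_0$ and also of $\gamma_0$. ∎

*Proof of Theorem 4.1(c).* Let $b_1,b_2$ be the bumps on two different cells of level $1$. Put $f=a_0b_1+f^\omega$, where $f^\omega$ now omits the level-$1$ cell of $b_1$. Let
$$Y\mid X,R=1\sim N\{f(X),1\},\qquad\operatorname{logit}p_0=\gamma f.$$
This is model (3.1) with nonresponse odds $\exp(\gamma y-\gamma^2/2)$. The nonrespondents' law is $N(f+\gamma,1)$, and symmetry of $f(X)$ gives $\theta_0=\gamma/2$.

Take $a=\varepsilon n^{-s/(2s+d)}$ and $a_0=An^{-s/(2s+d)}$. By Remark 3.1, the laws belong to $\mathcal P^\flat(s,\delta_n)$ for large fixed $A$, small $|\gamma|$ and large $n$. As $\gamma\to0$ and $n\to\infty$, we have $p_0\to1/2$ and $v\to1$ uniformly, and $\chi\to1/2$. By (3.2),
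$$V_\gamma=\{4+o(1)\}/\|f\|^2,\qquad V_\theta=\{1+o(1)\}/\|f\|^2.\tag{B.14}$$

Mix over the signs and condition on the covariates. In a cell with a random sign, the score for $\gamma$ is $S\tanh S'$ minus a constant, where
$$S=\sum_if_i(1/2-R_i),\qquad S'=\sum_if_iR_iY_i+\gamma S.$$
Given the sign, each sum has independent terms with means $O(f_i^2)$ and fourth moments $O(f_i^4)$. If $e_1\le1$, the information is therefore at most $E(S^2S'^2)\le Ce_1^2$. If $e_1>1$, convexity bounds it by $e_1/4\le e_1^2$. The cell of $b_1$ contributes at most $na_0^2\|b_1\|^2/4$. Hence
$$\mathcal F\le na_0^2\|b_1\|^2/4+C(n^2a^4/k+na^4).$$
Since $na^2/k\le C\varepsilon^{2+d/s}$, the second term is at most $n\|f^\omega\|^2/8$ for small fixed $\varepsilon$ and large $n$. Thus $\mathcal F\le(1-c)n\|f\|^2/4$.

Apply (B.13) with $T=M_1/(\sqrt n\|f\|)$, which tends to zero. Every estimator clipped to $[-T,T]$ has Bayes risk satisfying
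$$\tfrac14n\|f\|^2E(\hat\gamma-\gamma)^2\ge(1-c+4\pi^2/M_1^2)^{-1}.$$
The right side exceeds $1$ for large $M_1$. Clipping does not increase the error, and the clipped normalized loss is at most $M_1^2$. With (B.14) and $\theta_0=\gamma/2$, this proves both claims for $M=2M_1^2$. ∎

*Proof of Theorem 4.1(b).* On the laws just constructed, $V_\gamma\asymp V_\theta\asymp\delta^{-2}$. So (2.2) would make the truncated risk at most $1+o(1)$. Applying the preceding proof along subsequences shows that (4.2) is necessary for both classes.

It remains to exclude $\delta_n=O(n^{-1/4})$, along a subsequence, for $\mathcal P(s,\delta_n)$. Let $a=An^{-1/4}$. For $z\in\{0,1\}$, define $P_z$ by $\gamma=za$, nonresponse odds $\exp(\gamma y-\gamma^2/2)$, and
$$Y\mid X,R=1\sim N(ab_1,\ 1+b_2).$$
Then
$$\operatorname{logit}p_0=za^2(b_1+b_2/2),\qquad K_t^\perp=ta(b_1+zb_2)+t^2b_2/2.$$
The bumps have disjoint supports, so $\|K_t^\perp\|\ge a|t|\|b_1\|$ and $\Delta\asymp a$. By Proposition 3.1, both laws lie in $\mathcal P(s,\delta_n)$ for large fixed $A$ and large $n$. The observed laws differ only in $p_0$, by $O(n^{-1/2})$. Their $n$-fold products are therefore mutually contiguous.

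By (3.2), in $L^2(P_z)$,
$$a\varphi_\gamma=\zeta_z+o(1),\qquad a\varphi_\theta=\zeta_z/2+o(1),\qquad\zeta_z=-\frac{2(b_1+zb_2)(2R-1)}{\|b_1+zb_2\|^2}.$$
If $\hat\gamma$ were efficient, there would be nonrandom $c_{n,z}$ such that
$$a\sqrt n\,\hat\gamma=c_{n,z}+n^{-1/2}\sum_i\zeta_z(W_i)+o_p(1)\quad\text{under }P_z.$$
By contiguity, both expansions would hold under $P_0$. Subtracting them shows that
$$n^{-1/2}\sum_i(b_1-b_2)(X_i)(2R_i-1)$$
would be within $o_p(1)$ of a nonrandom sequence. But this sum has a nondegenerate normal limit under $P_0$, a contradiction. The same argument applies to $2\hat\theta$. ∎

## Appendix C. Comparison with earlier efficient estimators

Morikawa and Kim use a higher-order kernel, with bandwidth conditions that depend on $d$. Ai, Linton and Zhang use $o(n^{1/3})$ moments. Both work at a fixed law. Theorem 5.1 in case (i) reaches their conclusion without continuity in $x$, as Newey's work would suggest. The contribution of this paper is the treatment of $\delta\to0$: the two exact thresholds, the minimax rate, and adaptation. Near the threshold (4.2), the calibration function uses about $n^{d/(2s+d)}$ coefficients, which exceeds $n^{1/3}$ when $s<d$.

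Our conditions are not weaker in every respect. Condition (C1) asks for a covariate density bounded above and below on a cube, bounded conditional moments, and $q+1$ derivatives in the parameter. The last requirement holds for the logistic model.

## References

Ai, C., Linton, O. & Zhang, Z. (2020). A simple and efficient estimation method for models with non-ignorable missing data. *Statist. Sinica* **30**, 1949–1970.

Andrews, I. & Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica* **84**, 1249–1264.

Angrist, J. D., Imbens, G. W. & Krueger, A. B. (1999). Jackknife instrumental variables estimation. *J. Appl. Econometrics* **14**, 57–67.

Angrist, J. D. & Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.* **13**, 225–235.

Antoine, B. & Lavergne, P. (2014). Conditional moment models under semi-strong identification. *J. Econometrics* **182**, 59–69.

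Antoine, B. & Renault, E. (2009). Efficient GMM with nearly-weak instruments. *Econom. J.* **12**, S135–S171.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–671.

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Chang, T. & Kott, P. S. (2008). Using calibration weighting to adjust for nonresponse under a plausible model. *Biometrika* **95**, 555–571.

Chao, J. C. & Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. *Econometrica* **73**, 1673–1692.

Dovonon, P., Atchadé, Y. F. & Doko Tchatoka, F. (2022). Efficiency bounds for moment condition models with mixed identification strength. Working paper.

Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Horowitz, J. L. & Spokoiny, V. G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica* **69**, 599–631.

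Ingster, Yu. I. & Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Mikusheva, A. & Sun, L. (2022). Inference with many weak instruments. *Rev. Econom. Stud.* **89**, 2663–2686.

Morikawa, K. & Kim, J. K. (2021). Semiparametric optimal estimation with nonignorable nonresponse data. *Ann. Statist.* **49**, 2991–3014. arXiv:1612.09207.

Newey, W. K. (1990). Efficient instrumental variables estimation of nonlinear models. *Econometrica* **58**, 809–837.

Newey, W. K. (1993). Efficient estimation of models with conditional moment restrictions. In *Handbook of Statistics* **11**, 419–454.

Newey, W. K. & Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica* **77**, 687–719.

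Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* **8**, 273–303.

Rotnitzky, A. & Robins, J. M. (1997). Analysis of semi-parametric regression models with non-ignorable non-response. *Stat. Med.* **16**, 81–102.

Wang, S., Shao, J. & Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statist. Sinica* **24**, 1097–1116.
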